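# A Short Proof that Sampling Preserves the Core of a Truncated Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gatterbauer's theorem that random sampling without replacement from a truncated power law keeps the power law core and truncates the tail further. We line up the data items and consider the position $T$ of the $k$-th sampled one. We first show that (*i*) the cumulative and (*ii*) the pointwise sample distribution are both exact averages over $T$. Since $T\ge k$, the ratios being averaged are bounded, and the theorem follows from the weak law of large numbers. The same argument locates the new cutoff and gives the shape of the sample below it. Finally, we replace the law of large numbers by a symmetry argument and obtain explicit error bounds for finite data sets.

## 1 Introduction

A power law is often said to look the same at every scale. Does this remain true when we change the scale by taking a random sample? If we read a fifth of a corpus, do the word counts we see follow the same power law? Up to which count? And what happens beyond it?

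Gatterbauer [7, Theorem 1] answered that a sample from a truncated power law has the same *core* and a further truncated *tail*. In particular, suppose we sample a fraction $r$ of data with cumulative exponent $\gamma$. For $k$ in the core, about a fraction $r^\gamma$ of the information that occurs at least $k$ times is also seen at least $k$ times.

In this paper, we prove the theorem by turning the usual question around. Instead of asking how many copies of a piece of information get sampled, we ask *how many copies it needs in order to be sampled $k$ times*. This number is never below $k$ and is usually close to $k/r$. These two facts are the only estimates we need. The proof uses no binomial series, Gamma function, large deviation bound or local limit theorem.

**Main contributions.** (1) We give one argument that covers core and tail, cumulative and pointwise counts, and truncated and untruncated power laws of every exponent $\gamma>0$. (2) The theorem is stated in words in [7]. We prove a precise version, which shows that the cutoff moves from $m$ to $rm$ and implies both formal readings given there. (3) We extend the result to finite data sets, with explicit errors.

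The proofs are in the appendix. The whole proof of the theorem consists of Appendices B and C.1.

## 2 Basic notions

We follow the notation of [7]. A data set consists of $a$ balls (data items), each with a color (a piece of information). The *redundancy* of a color is its number of balls. The *frequency* $\alpha_x$ is the fraction of colors with redundancy $x\ge 1$, and the *layer* $\eta_x=\sum_{y\ge x}\alpha_y$ is the fraction with redundancy at least $x$.

We draw $b\ge1$ balls uniformly without replacement and call $r=b/a$ the *recall*. Let $\Delta_k$ and $\omega_k$ be the expected fractions of colors drawn exactly $k$ times and at least $k$ times. We compare sample and original through

$$r_{uk}=\frac{\omega_k}{\eta_k}\quad(\text{the }k\text{-recall})\qquad\text{and}\qquad \theta_k=\frac{\Delta_k}{\alpha_k}.$$

Number the balls, and let $S_x$ count the sampled balls among the first $x$. Any $x$ balls are sampled in the same way as the first $x$. Hence, by linearity of expectation,

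$$\omega_k=\sum_x\alpha_x\,\mathbf P[S_x\ge k],\qquad \Delta_k=\sum_x\alpha_x\,\mathbf P[S_x=k].\tag{1}$$

The theorem in [7] concerns the *large-data limit*: $a\to\infty$, $b/a\to r$, and the frequencies converge termwise to a probability distribution. Given the fate of the first $j$ balls, the next is sampled with probability $(b-S_j)/(a-j)\to r$. Also, the terms of (1) with $x\ge N$ add up to at most $\eta_N$, so we may pass to the limit termwise. Thus (1) holds in the limit, for an infinite row of balls sampled independently with probability $r$.

## 3 The position of the $k$-th sampled ball

Let $T=\min\{x:S_x=k\}$ be the position of the $k$-th sampled ball. Note that $T\ge k$.

**Lemma 1 (Sampling as averaging).** *In a finite data set with $1\le k\le b$, and in the large-data limit with $r>0$ and $k\ge1$,*

$$\boxed{\;\omega_k=\mathbf E(\eta_T)\qquad\text{and}\qquad k\Delta_k=\mathbf E(T\alpha_T).\;}$$

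The proof rewrites the two events in (1) in terms of $T$. The consequence is that sampling acts on the sequences $\eta_x$ and $x\alpha_x$ by the same averaging operation. Frequencies are therefore no harder to treat than layers.

For example, take five colors with redundancies $(6,3,3,2,1)$ and draw 3 of the 15 balls. The layers are $\frac15(5,4,3,1,1,1)$. For $k=1$, the position $T$ equals $1,\dots,6$ with probabilities $\frac1{455}(91,78,66,55,45,36)$. So we expect to see $5\,\mathbf E(\eta_T)=\frac{1101}{455}\approx2.420$ colors, in agreement with [7, Fig. 10].

## 4 The evolution of truncated power laws

**Complete power laws.** Let $\gamma>0$. We consider two conditions on a distribution $\boldsymbol\alpha^C$, as $x\to\infty$ and with constants $c,c'>0$:

$$\text{(L)}\quad \eta^C_x\sim c\,x^{-\gamma},\qquad\qquad \text{(F)}\quad x\alpha^C_x\sim c'x^{-\gamma}.$$

Both hold for each of the three power laws of [7], namely $\eta^C_x=(2x-1)^{-\gamma}$, $\alpha^C_x=x^{-\gamma-1}/\zeta(\gamma+1)$ and $\eta^C_x=x^{-\gamma}$. If $f_x$ is the sequence in (L) or (F), then

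$$\frac{f_x}{f_k}=\Big(\frac kx\Big)^{\gamma}+o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }x\ge k.\tag{2}$$

**Truncated power laws.** The *truncation at $m$* discards the colors with redundancy above $m$ and renormalizes. With $\lambda=1/(1-\eta^C_{m+1})$, it has

$$\alpha_x=\lambda\,\alpha^C_x,\qquad \eta_x=\lambda\,(\eta^C_x-\eta^C_{m+1})\qquad\text{for }x\le m,\tag{3}$$

and $\alpha_x=\eta_x=0$ for $x>m$. We allow $m=\infty$, with $\eta^C_\infty=0$ and $k/\infty=0$.

**Theorem 1 (Truncated power laws).** *Fix $0<r<1$ and a distribution $\boldsymbol\alpha^C$ satisfying (L). For the claims about $\theta_k$, also assume (F). Sample with recall $r$, in the large-data limit, from the truncation at $m$. Let $k\to\infty$, and let $m$ vary so that $\eta_k>0$ and $k/m\to s$.*

*(i) Same core. If $s<r$, then*

$$\boxed{\;r_{uk}\to\frac{r^\gamma-s^\gamma}{1-s^\gamma}\qquad\text{and}\qquad\theta_k\to r^\gamma.\;}$$

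*In particular, both ratios tend to $r^\gamma$ if $s=0$.*

*(ii) Further truncated tail. If $s>r$, then $r_{uk}\to0$ and $\theta_k\to0$.*

The proof inserts $k/T\to r$ into Lemma 1 and applies bounded convergence. For $s<r$, the original layers are $\eta_k\sim c\,(k^{-\gamma}-m^{-\gamma})$, and part (i) says that the sample layers are

$$\omega_k\sim c\,r^\gamma\big(k^{-\gamma}-(rm)^{-\gamma}\big).$$

This is a power law with the same exponent, now truncated at $rm$. The result for complete power laws [7, Lemma 2], on which the original proof is built, is the special case $m=\infty$. The two formal readings of the theorem in [7, Section 6] also follow directly.

**Corollary 1 (Power law cores).** *Fix $r$ and $\boldsymbol\alpha^C$ as in Theorem 1.*

*(a) For every $\varepsilon>0$ there are $k_1$ and $\sigma>0$, independent of $m$, such that $|r_{uk}-r^\gamma|<\varepsilon$ for $k_1<k<k_2:=\sigma m$.*

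*(b) Assume (F), and let $\Delta^C_k$ be the sample frequencies of $\boldsymbol\alpha^C$. Then $\Delta_k/\Delta^C_k\to1$ whenever $k/m\to0$, whether or not $k\ge1$ grows.*

Informally, we can summarize this section as follows.

**Rule of thumb 1 (Moving cutoff).** *When we sample a fraction $r$ of a power law that ends at $m$, we can expect the frequencies of large redundancies to be multiplied by $r^\gamma$ below $rm$ and to vanish above $rm$.*

## 5 Finite data sets

Lemma 1 is exact for finite data sets. To dispense with the large-data limit, we only need a substitute for the law of large numbers. This section is not needed for Theorem 1.

**Lemma 2 (Concentration of $T$).** *In a finite data set with $3\le k\le b$,*

$$\mathbf E\Big(\big(\tfrac{k}{rT}-1\big)^2\Big)\le\frac4{k-2}.$$

The proof computes, given $T$, the probability that the first ball is sampled and the probability that the first two are.

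**Proposition 1 (Explicit errors).** *Consider a finite data set with maximum redundancy $m$. Let $\gamma>0$, and let $k\ge3$ with $k\neq rm$. Let $(f_x,R)$ be either $(\eta_x,r_{uk})$ or $(x\alpha_x,\theta_k)$, with $f_k>0$. Put*

$$\varepsilon=\max_{k\le x\le m}\Big|\frac{f_x}{f_k}-\Big(\frac kx\Big)^\gamma\Big|,\qquad p=\frac{4}{(k-2)\,\big(1-\frac k{rm}\big)^2}.$$

*Then*

$$|R-r^\gamma|\le\varepsilon+\frac{2\max(1,\gamma)}{\sqrt{k-2}}+p\quad\text{if }k<rm,\qquad\qquad R\le(1+\varepsilon)\,p\quad\text{if }k>rm.$$

Here $\varepsilon$ measures how far the data are from a power law between $k$ and $m$. Nothing is assumed about redundancies below $k$, and a single color may hold a sizable fraction of all balls. For the layers, $\varepsilon$ also tends to 0 as $k\to\infty$ if we truncate by capping redundancies at $m$ instead of discarding colors.

## 6 Related Work

Gatterbauer [7] first treats complete power laws. He shows that a ratio of factorial powers converges, using Euler's limit for the Gamma function, then takes this limit termwise in an infinite sum and evaluates a binomial series. He then argues that the terms lost to truncation are small for $k\ll m$. Our proof uses none of these steps.

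For complete power laws, the statement about layers belongs to the theory of random sums that goes back to Stam [13]. The simplest earlier proof we know is that of Robert and Segers [12, Theorem 3.1], who allow much more general summands. Specialized to sampling, it splits the redundancies at $(1\pm\varepsilon)k/r$, applies a large deviation bound on each side, compares both errors with a polynomial lower bound on $\eta_k$, and lets $\varepsilon\to0$. It does not give the frequencies, since asymptotic equivalences cannot be differenced. Pointwise results for random sums have their own proofs: Bloznelis [3], for example, treats power law summands by combining local limit or renewal theorems with large deviations. In our proof, both ratios are expectations of bounded variables, so convergence in probability suffices and no rate is needed.

Stumpf et al. [14] showed that sampling does not preserve power laws exactly. Cooper and Lu [4] and Arratia et al. [1] determine the distributions that are preserved once small values are ignored. DuBois et al. [5] study power law and more general degree sequences under independent edge removal. Levina and Priesemann [10] describe the rescaling of power laws with a cutoff, including the linear dependence of the cutoff on the sampling rate. Rule of thumb 1 agrees with their scaling relation.

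Our ingredients are classical. Waiting for the $k$-th success is the *inverse sampling* of Haldane [8] and Tweedie [15]. The first identity of Lemma 1 is the usual duality between counts and waiting times. It appears for random sums in [12, Section 5]; see also Asmussen et al. [2]. For independent sampling, the second identity is the standard relation between binomial and negative binomial probabilities. It is close to the fact that thinning commutes with downshifted size biasing [9, Lemma 2.11]. Lemma 2 adapts the unbiased estimators of Haldane [8] and Finney [6], and Mikulski and Smith [11] give a variance bound of the same type for independent trials. What we add is the observation that the two identities, together with $T\ge k$, reduce the entire theorem to one application of bounded convergence.

## 7 Discussion and Outlook

Our aim was to find the reason why sampling preserves a power law core. The sample at redundancy $k$ reflects the original near redundancy $k/r$. For a power law this costs the factor $r^\gamma$, and once $k/r$ exceeds the cutoff, almost nothing is left. Like the theorem in [7], our statements concern expected sample distributions. Lemma 1 holds for any sampling scheme that treats all balls symmetrically and returns at least $k$ of them. It would be interesting to find a counterpart for retrieval processes that favor some sources over others.

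# A Nomenclature

| Symbol | Meaning |
|---|---|
| $a$, $b$, $r$ | number of balls, number of sampled balls, recall |
| $\alpha_k$, $\eta_k$ | fraction of colors with redundancy $=k$, $\ge k$ |
| $\Delta_k$, $\omega_k$ | expected fraction of colors sampled $=k$, $\ge k$ times |
| $\theta_k$, $r_{uk}$ | the ratios $\Delta_k/\alpha_k$, $\omega_k/\eta_k$ |
| $m$ | cutoff ($k_{\max}$ in [7]) |
| $S_x$ | number of sampled balls among the first $x$ |
| $T$ | position of the $k$-th sampled ball |

# B Details Section 3 (sampling as averaging)

*Proof (Lemma 1).* We have $S_x\ge k$ exactly when $T\le x$. So (1) gives

$$\omega_k=\mathbf E\Big(\sum_{x\ge T}\alpha_x\Big)=\mathbf E(\eta_T).$$

We have $T=x$ exactly when $S_x=k$ and ball $x$ is one of these $k$ sampled balls. By symmetry among the first $x$ balls, $\mathbf P[T=x]=\frac kx\,\mathbf P[S_x=k]$. So (1) gives

$$k\Delta_k=\sum_x x\alpha_x\,\mathbf P[T=x]=\mathbf E(T\alpha_T).\qquad\square$$

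# C Details Section 4 (evolution of truncated power laws)

## C.1 Proof Theorem 1 (core and tail)

*Proof.* By Lemma 1, $r_{uk}$ and $\theta_k$ are the expectations of

$$A=\frac{\eta_T}{\eta_k}\qquad\text{and}\qquad B=\frac{T\alpha_T}{k\alpha_k}.$$

Both are 0 when $T>m$. Otherwise $k\le T\le m$, and (2) and (3) give

$$A=\frac{\eta^C_T-\eta^C_{m+1}}{\eta^C_k-\eta^C_{m+1}}=\frac{(k/T)^\gamma-s^\gamma+o(1)}{1-s^\gamma+o(1)},\qquad B=(k/T)^\gamma+o(1),$$

with errors uniform in $T$. In all cases $0\le A\le1$, because layers are nonincreasing, and $0\le B\le2$ for large $k$. By bounded convergence, it suffices to find the limits of $A$ and $B$ in probability.

The position $T$ is a sum of $k$ independent geometric waiting times with mean $1/r$. By the weak law of large numbers, $k/T\to r$ in probability. Moreover, $T\le m$ means $k/T\ge k/m$, and $k/m\to s$.

(i) If $s<r$, then $\mathbf P[T\le m]\to1$. So $A\to(r^\gamma-s^\gamma)/(1-s^\gamma)$ and $B\to r^\gamma$.

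(ii) If $s>r$, then $\mathbf P[T\le m]\to0$. So $A\to0$ and $B\to0$. $\square$

## C.2 Proof Corollary 1 (power law cores)

*Proof.* (a) If the claim fails, it fails along a sequence with $k\to\infty$ and $k/m\to0$. There $\eta_k>0$ eventually, by (2) and (3). This contradicts Theorem 1 with $s=0$.

(b) Here $m\to\infty$, so $\lambda\to1$. Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant. In the first case, Theorem 1 gives both $\Delta_k\sim r^\gamma\lambda\alpha^C_k$ and $\Delta^C_k\sim r^\gamma\alpha^C_k$. In the second, $\Delta_k/\lambda$ is the $m$-th partial sum of the series (1) for $\Delta_k^C>0$. $\square$

# D Details Section 5 (finite data sets)

## D.1 Proof Lemma 2 (concentration of $T$)

*Proof.* Ball 1 is sampled with probability $r$. Balls 1 and 2 are both sampled with probability $\frac{b(b-1)}{a(a-1)}\le r^2$. Given $T$, the $k-1$ sampled balls before position $T$ form a uniformly random subset of the first $T-1$ balls. Conditioning on $T$ therefore gives

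$$r=\mathbf E\Big(\frac{k-1}{T-1}\Big)\le\mathbf E\Big(\frac kT\Big),\qquad r^2\ge\mathbf E\Big(\frac{(k-1)(k-2)}{(T-1)(T-2)}\Big)\ge\mathbf E\Big(\frac{(k-1)(k-2)}{T^2}\Big).$$

So $V=k/(rT)$ satisfies $\mathbf E(V)\ge1$ and $\mathbf E(V^2)\le\frac{k^2}{(k-1)(k-2)}$. Hence

$$\mathbf E\big((V-1)^2\big)\le\mathbf E(V^2)-1\le\frac{3k-2}{(k-1)(k-2)}\le\frac4{k-2}.\qquad\square$$

## D.2 Proof Proposition 1 (explicit errors)

*Proof.* If $k>b$, then $k>rm$ and $R=0$. So let $k\le b$, and again put $V=k/(rT)$. By Lemma 1, $R=\mathbf E(f_T/f_k)$. The ratio $f_T/f_k$ is within $\varepsilon$ of $(k/T)^\gamma\le1$ when $T\le m$, and is 0 otherwise. The event $T\le m$ is the event $V\ge k/(rm)$.

If $k>rm$, Lemma 2 and Markov's inequality give $\mathbf P[T\le m]\le p$. Hence $R\le(1+\varepsilon)p$.

If $k<rm$, they give $\mathbf P[T>m]\le p$. Hence

$$|R-r^\gamma|\le\varepsilon+\mathbf E\big|(k/T)^\gamma-r^\gamma\big|+p.$$

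We have $|(k/T)^\gamma-r^\gamma|\le\max(1,\gamma)\,|V-1|$. For $\gamma\ge1$ this follows from the mean value theorem on $[0,1]$, and for $\gamma<1$ from $|V^\gamma-1|\le|V-1|$. Finally, $\mathbf E|V-1|\le2/\sqrt{k-2}$ by Lemma 2 and the Cauchy–Schwarz inequality. $\square$
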